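\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\Pa}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^\top}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\capa}{cap}

\title{\LARGE\bf Plug-and-play Solvability of Growing Meshed DC Power Grids with Subpolynomial Conservativeness and Amortized Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a resistive DC power grid with nonnegative constant-power demands, to which microgrids are connected without advance notice and through any number of tie lines. Suppose that the grid is built by at most $N$ elementary changes, that lines are never removed, that line conductances and resistances are polynomially bounded in $N$, and that the source voltages lie in a fixed positive interval. We give a randomized solvability test for the power flow equations. With high probability it accepts only feasible grids, and accepts every grid which stays feasible when the demands are multiplied by a factor $N^{o(1)}$. A microgrid of size $s$ is examined in $sN^{o(1)}$ operations, and is recorded at the same amortized cost. If only sources and loads change, both factors are polylogarithmic.

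The proof shows that every such network has logarithmically many shallow trees whose cuts determine the effective conductance between any two sets of buses, up to a polylogarithmic factor. These trees are found in nearly linear time and do not depend on where the sources and loads are.
\end{abstract}

\section{Introduction}
A DC distribution grid is seldom built in one step. It grows as microgrids arrive, each with its own lines, sources and loads. Every arrival raises the question of whether the power flow equations still have a solution. Constant-power loads make these equations nonlinear, and the loss of a solution means voltage collapse. Even an additional line can have this effect \cite{braess}.

For one given grid the question is well understood. There are explicit sufficient conditions \cite{spdb,cuisun}, and a necessary and sufficient condition in terms of a linear matrix inequality \cite{parts}. These involve the entire grid, so evaluating them afresh after each of $N$ changes can take at least order $N^2$ operations.

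Jeeninga, De Persis and van der Schaft \cite{source} asked for a \emph{plug-and-play} condition, which examines a new microgrid without going over the earlier ones again. They obtained one from a block Cholesky decomposition, by reserving a virtual shunt for all prospective lines, and left its conservativeness for future study. It can underestimate the admissible demand by a factor equal to the number of buses (Example~\ref{ex}). The topology-free condition of \cite{belk}, which compares total demand with total line resistance, can lose a polynomial factor as well.

The purpose of this paper is to show that one does not have to choose between polynomial work per connection and polynomial conservativeness. We assume nonnegative demands, polynomially bounded line conductances and resistances, and source voltages in a fixed positive interval. We then obtain the following randomized tests.
\begin{enumerate}
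\item[i)] If the lines are fixed, and sources and loads come and go arbitrarily, then the conservativeness and the work per change are both polylogarithmic, after nearly linear preprocessing (Theorem~\ref{thm:fixed}).
\item[ii)] If, in addition, buses and lines are added in an arbitrary and unannounced way, then the conservativeness and the amortized work per change are both $N^{o(1)}$ (Theorem~\ref{thm:main}).
\end{enumerate}
No assumption is made on the topology. The results are asymptotic: the powers of the logarithm are large, and we make no claim about grids of moderate size. Removal of lines is not treated.

As in \cite{source}, the conditions are arranged in a hierarchy. Here the hierarchy is computed from the network, and is not the order of arrival. We represent a meshed network by a few trees, each of which contains \emph{all} buses (Theorem~\ref{thm:cover}). Every bus has a home tree, in which its access to any possible set of sources is approximately correct. The grid can then be unfolded into these trees, where feasibility reduces to a balance of supply and demand. The unfolding remains accurate when new lines close loops (Theorem~\ref{thm:unfold}).

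Several earlier ideas are involved. R\"acke \cite{racke} approximates all minimum cuts of a graph by one tree. For effective conductances this is impossible, and we use home sets in the way that Mendel and Naor \cite{mn} do for distances. Capacities of sets were compared with capacities on a tree in \cite{arsw}, for Ahlfors-regular spaces. Expansion in powers and in Schur complements of a graph was studied in \cite{abs,schild}, and nested partitions based on effective resistance in \cite{pszz}. The schedule of recomputations in Section~\ref{sec:dyn} is the usual one for vertex sparsifiers \cite{chen}. Recent data structures \cite{chen,stable,incr} maintain the effective resistance between a queried pair of nodes under insertions. Feasibility, in contrast, is a condition on all sets of loads at once.

\subsection{Organization of the Paper}
Section~\ref{sec:pre} collects notation and the results which we quote. Section~\ref{sec:feas} relates feasibility to a quadratic form. The trees are constructed in Section~\ref{sec:cover}. They are applied to a fixed network in Section~\ref{sec:fixed} and to a growing network in Section~\ref{sec:dyn}, which contains the main theorem. Section~\ref{sec:concl} lists open problems.

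\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
For a vector $x$ we write $[x]$ for the associated diagonal matrix, $x^\pm$ for its positive and negative parts, and $x(A)=\sum_{i\in A}x_i$. The indicator vector of $A$ is $\one_A$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

A parameter $\Lambda\ge2$ is such that the number of nodes, the line conductances and the line resistances of the network at hand are at most $2^\Lambda$. We write $x\lesssim y$ if $x\le\Lambda^{O(1)}y$, with an absolute constant in the exponent. Auxiliary networks will obey the bound $2^{O(\Lambda)}$, which only affects this constant. Work is counted in arithmetic operations and comparisons.

\subsection{Resistive Networks}
A network $\Gamma$ is an undirected graph on a node set $\V$ with conductances $g_{ij}>0$ and Laplacian $L$. Its energy form is
\[
\En(f)=f\T Lf=\textstyle\sum_{\{i,j\}}g_{ij}(f_i-f_j)^2 .
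\]
Let $b$ be the sum of all conductances and $R$ the sum of all resistances. If $\Gamma$ is connected and has a line, then $1\le bR\le2^{O(\Lambda)}$ and $(f_i-f_j)^2\le R\,\En(f)$ for all $i,j$.

The \emph{effective conductance} of disjoint sets $A,B\subseteq\V$ is
\[
c(A,B)=\min\{\En(f): f=1\text{ on }A,\ f=0\text{ on }B\}.
\]
A minimizer with values in $[0,1]$ is called the \emph{potential} of $(A,B)$. We use the following elementary facts; see \cite{lp} for background.

(F1) The entrywise maximum and minimum of $f$ and $f'$ have energy at most $\En(f)+\En(f')$. The function $c$ is monotone and subadditive in each argument.

(F2) If $\Phi=(f^1,\dots,f^k)$ satisfies $\|\Phi_i-\Phi_j\|_2\ge s$ for all $i\in A$, $j\in B$, then $c(A,B)\le s^{-2}\sum_l\En(f^l)$. This follows by testing with $\min\{1,\operatorname{dist}(\Phi_i,\Phi(B))/s\}$.

(F3) Let $\Gamma$ be connected and $U\ne\emptyset$. The \emph{harmonic extension} $\hat f$ of $f|_U$ satisfies $L\hat f=0$ outside $U$, and $\En(f)=\En(\hat f)+\En(f-\hat f)$. The value $\hat f_i$ is the average of $f$ under a probability measure $\nu_i$ on $U$. The form $\En(\hat f)$ is the energy of a network on $U$, the \emph{Kron reduction}, whose weighted degrees are at most those of $\Gamma$.

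In a rooted weighted tree $T$, we name each edge after its lower vertex $v$ and denote its weight by $w_v$. Let $t(A,B)$ be the least weight of a set of edges which separates $A$ from $B$. Viewing the weights as conductances gives an effective conductance $c_T$. If the depth is at most $D$, then
\begin{equation}\label{eq:tree}
c_T(A,B)\le t(A,B)\le 2D\,c_T(A,B).
\end{equation}
For the first inequality, test with the indicator of one side of a minimum cut. For the second, decompose a maximum flow into paths. Along each path, the squared increments of the potential add up to at least $1/(2D)$.

\subsection{Algorithms for Laplacian Matrices}
We quote three randomized algorithms, for a graph with $n$ nodes and $m$ edges. Each is run with failure probability $2^{-\Theta(\Lambda)}$, the cost of which is absorbed in $\lesssim$.

(A1) \cite{st} A symmetric diagonally dominant system on the graph can be solved to relative accuracy $\varepsilon$ in the energy norm in $\lesssim(m+n)\log(1/\varepsilon)$ operations. We take $\varepsilon=2^{-\Theta(\Lambda)}$, which makes the entrywise errors negligible below.

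(A2) \cite{dkprs} Let $\En'$ be the energy of a Kron reduction of a connected network. In $\lesssim m/\varepsilon^2$ operations one finds a network on the same nodes as the reduction, with $\lesssim n/\varepsilon^2$ edges, whose energy satisfies $\tilde\En\le\En'\le(1+\varepsilon)\tilde\En$.

(A3) \cite{sw} Let $\mu>0$ dominate the weighted degrees, with $\max\mu/\min\mu\le n^{O(1)}$. In $\lesssim(m+n)/\varepsilon$ operations one finds a partition such that the edges between parts weigh at most $\varepsilon\mu(\V)$, and every cut $(X,C\setminus X)$ of a part $C$ weighs $\gtrsim\varepsilon\min\{\mu(X),\mu(C\setminus X)\}$.\footnote{This is the weighted expander decomposition, applied after the degrees are raised to $\mu$ with self-loops. Edges lighter than $\varepsilon\min\mu/n^2$ may be ignored, so only polynomially bounded weights occur.} By Cheeger's inequality,
\begin{equation}\label{eq:cheeger}
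\textstyle\sum_C\sum_{i\in C}\mu_i(f_i-\langle f\rangle_C)^2\lesssim\varepsilon^{-2}\En(f),
\end{equation}
where $\langle f\rangle_C$ is the $\mu$-weighted mean of $f$ on $C$.

\section{Feasibility and Stress of DC Power Grids}\label{sec:feas}
A \emph{grid} $G$ is a network, not necessarily connected, whose nodes are called buses. Bus $i$ has a constant-power demand $p_i\ge0$. It is joined through a conductance $d_i\ge0$ to a source with voltage $E_i\in[E_-,E_+]$, where $E_->0$. No bounds are imposed on $d$ and $p$. With $Y=L+[d]$, the grid is \emph{feasible} if
\begin{equation}\label{eq:pf}
[V](YV-[d]E)+p=0
\end{equation}
has a solution $V>0$. This includes the model of \cite{source}, through $Y=Y_{LL}$, $d=-Y_{LS}\one$ and $[d]E=-Y_{LS}V_S$.

\begin{defn}
A test is \emph{$\kappa$-conservative} if it accepts only feasible grids, and accepts every grid which is feasible with demands $\kappa p$.
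\end{defn}

Let $\capa(A)=\min\{f\T Yf:f=1\text{ on }A\}$. We measure the loading of a grid in three ways:
\begin{gather*}
\sigma=\max_{A\neq\emptyset}\frac{p(A)}{\capa(A)},\qquad \eta=\|Y\inv p\|_\infty,\\
\rho=\min\{\theta\ge0:[p]\preceq\theta Y\}.
\end{gather*}
We call $\rho$ the \emph{stress}. Components with neither demand nor source are disregarded. If a component has demand but no source, then the grid is infeasible and we set $\sigma=\rho=\eta=\infty$. Otherwise $Y\inv\ge0$. The empty grid has stress zero.

The next lemma combines the fixed point argument of \cite{spdb} with a level set estimate in the style of Maz'ya \cite{mazya}.

\begin{lemma}\label{lem:stress}
If $\eta\le E_-^2/4$, the grid is feasible. If the grid is feasible, then $\eta\le E_+^2$. Moreover, $\sigma\le\rho\le\eta\lesssim\sigma$.
\end{lemma}
\begin{proof}
We may assume that the network is connected and $d\ne0$. Equation \eqref{eq:pf} reads $V=V^*-Y\inv[V]\inv p$, where $V^*=Y\inv[d]E$ has entries in $[E_-,E_+]$ because $Y\inv d=\one$. If $\eta\le E_-^2/4$, the right-hand side maps $[E_-/2,E_+]^{\V}$ into itself, and Brouwer's theorem applies. Conversely, a solution satisfies $V\le E_+\one$, so that $Y\inv p/E_+\le V^*-V\le E_+\one$.

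Testing with the minimizer for $\capa(A)$ gives $\sigma\le\rho$. The stress is the spectral radius of $Y\inv[p]$, whose largest row sum is $\eta$. Hence $\rho\le\eta$.

The last inequality is trivial for a single bus. Otherwise fix a bus $i$, and put $u=Y\inv\one_{\{i\}}$, $u_0=\min u$ and $A_s=\{u>s\}$. Then
\[
(Y\inv p)_i=\int_0^\infty p(A_s)\,ds\le\sigma\int_0^\infty\capa(A_s)\,ds .
\]
The line currents which leave $A_s$ are positive and add up to at most one. So no line carries more than unit current, and $\max u\le u_0+R$. The vector $u'=\min\{u,s\}$ satisfies ${u'}\T Yu'\le {u'}\T Yu\le s$, whence $\capa(A_s)\le1/s$. Also $\capa(A_s)\le d(A_s)+b$, and the term $b$ is absent for $s<u_0$. Finally $\int_0^\infty d(A_s)\,ds=d\T u=1$. We use the second bound up to $s=u_0+1/b$ and the first beyond it. The integral is then at most $2+\ln(bR)$.
\end{proof}

A \emph{stress test with gap $\beta$} accepts if $\rho\le1$ and rejects if $\rho>\beta$.

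\begin{corollary}\label{cor:gap}
A stress test with gap $\beta$, applied to suitably scaled demands, is $\kappa$-conservative with $\kappa\lesssim\beta(E_+/E_-)^2$.
\end{corollary}
\begin{proof}
Let $\eta\le\gamma\rho$ be the bound of Lemma~\ref{lem:stress}, and test the demands $p/\theta$ with $\theta=E_-^2/(4\gamma\beta)$. Acceptance implies $\eta\le E_-^2/4$. If $\kappa p$ is feasible for $\kappa=E_+^2/\theta$, then $\rho\le\theta$ and the test accepts.
\end{proof}

\section{Radial Covers of a Meshed Network}\label{sec:cover}
In this section $\Gamma$ is connected, with $n\ge2$ buses and $m$ lines. Sources and loads play no role. Each construction takes $\lesssim m$ operations and succeeds with probability at least $1-2^{-\Lambda}$.

One tree cannot describe all effective conductances. On a ring of $n$ unit lines, neighbors have $c\ge1$. A tree with $t\ge1$ for all neighbors has $t\ge1$ for all pairs, whereas opposite buses have $c=O(1/n)$. We therefore begin with a tree for part of the buses. The main task is then to attach all the others, since any of them may later hold a source.

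\subsection{Two preparatory trees}
\begin{lemma}\label{lem:base}
Let $1\le\pi_i\le n^2$. One can construct a set $U$ with $\pi(U)\ge\frac78\pi(\V)$, and a tree whose leaves are the buses in $U$, all at the same depth $D=O(\Lambda)$, such that:
\begin{enumerate}
\item[i)] $w_v\ge c(U_v,U\setminus U_v)$ for every edge $v$, where $U_v$ is the set of leaves below it;
\item[ii)] $t(A,B)\lesssim c(A,B)$ for all disjoint $A,B\subseteq U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda_k=2^k/(R\pi(\V))$, let $D$ be the least integer with $\lambda_D\ge b$, and put $\varepsilon=1/(768D^2)$. Define
\begin{equation}\label{eq:Ek}
\En_k(f)=\min_h\Big\{\En(h)+\lambda_k\sum_i\pi_i(f_i-h_i)^2\Big\}.
\end{equation}
This is a Kron reduction: attach a new node to each bus $i$ through a conductance $\lambda_k\pi_i$, and reduce onto the new nodes. Clearly $\En_k\le\En$, $\En_k\le2\En_{k-1}$ and $\En_k(\one_C)\le\lambda_k\pi(C)$.

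We build nested partitions. Let $\Pa_0=\{\V\}$, and let $\Pa_D$ consist of singletons. For $0<k<D$, use (A2) to find a sparse network with $\tilde\En_k\le\En_k\le(1+1/D)\tilde\En_k$. Delete its edges between different parts of $\Pa_{k-1}$, and apply (A3) with $\mu=\lambda_k\pi$. The resulting parts are connected, so they form a refinement $\Pa_k$ of $\Pa_{k-1}$. For every $f$ and $k<D$,
\begin{equation}\label{eq:poinc}
\lambda_k\sum_{C\in\Pa_k}\sum_{i\in C}\pi_i(f_i-\langle f\rangle_C)^2\lesssim\En(f).
\end{equation}
This follows from \eqref{eq:cheeger} if $k>0$, and from the choice of $\lambda_0$ if $k=0$.

Let $z_k=\sum_{C\in\Pa_k}\En_k(\one_C)/(\lambda_k\pi(\V))$. Then $z_0=0$ and $z_k\le(1+1/D)(z_{k-1}+2\varepsilon)$. Hence $z_k\le6D\varepsilon$ for $k<D$.

For $C\in\Pa_k$, the minimizer in \eqref{eq:Ek} for $f=\one_C$ is
\[
h^C=(L+\lambda_k[\pi])\inv\lambda_k[\pi]\one_C .
\]
These vectors are nonnegative and add up to $\one$. Let $C(i)$ be the part containing $i$. If $h_i^{C(i)}<3/4$, then bus $i$ contributes at least $\lambda_k\pi_i/16$ to $\En_k(\one_{C(i)})$. The buses for which this happens at some level $k<D$ thus weigh at most $96D^2\varepsilon\,\pi(\V)=\pi(\V)/8$.

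All numbers $h_i^{C(i)}$ of one level can be estimated together. For independent random signs $\xi_C$, one use of (A1) gives $\sum_C\xi_Ch^C$. Its $i$-th entry, multiplied by $\xi_{C(i)}$, lies in $[-1,1]$ and has mean $h_i^{C(i)}$. By Hoeffding's inequality, $O(\Lambda)$ repetitions give all errors below $1/24$. Let $U$ consist of the buses whose estimates are at least $17/24$ at all levels $k<D$. Then $\pi(U)\ge\frac78\pi(\V)$. Moreover $h^C\ge2/3$ on $C\cap U$, and consequently $h^C\le1/3$ on $U\setminus C$.

The vertices at depth $k$ are the parts $C\in\Pa_k$ which meet $U$. Each is joined to the part of $\Pa_{k-1}$ containing it by an edge of weight $9\lambda_k\pi(C)$. For $k<D$, claim i) follows from (F2) and $\En(h^C)\le\lambda_k\pi(C)$. For $k=D$ it follows from $\lambda_D\ge b$.

Given $f$, assign the value $\langle f\rangle_C$ to the vertex $C$. This agrees with $f$ at the leaves. By Jensen's inequality, the energy in the edges at depth $k+1$ is at most $18$ times the left-hand side of \eqref{eq:poinc}. Hence $c_T\lesssim c$, and \eqref{eq:tree} gives ii).
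\end{proof}

\begin{lemma}\label{lem:ground}
Let $U$ be a nonempty proper subset of $\V$, and $U^c=\V\setminus U$. One can construct a tree $Z$ of depth $O(\Lambda)$, with root $o$ and leaf set $U^c$, such that:
\begin{enumerate}
\item[i)] every edge weighs at least $c(X,U)$, where $X$ is the set of leaves below it;
\item[ii)] $t_Z(A,B\cup\{o\})\lesssim c(A,B\cup U)$ for disjoint $A,B\subseteq U^c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Contract $U$ to one node $o$, leaving $n'$ nodes. Let $X$ be the set of buses still to be treated, initially $U^c$. Apply Lemma~\ref{lem:base} with $\pi=n'$ on $X$, $\pi_o=n'|X|$ and $\pi=1$ elsewhere. The discarded weight is at most $\frac38n'|X|$, so $o$ and at least half of $X$ are retained. Make $o$ the root, and keep only the paths from $o$ to the retained buses of $X$. Remove these buses from $X$ and repeat.

This yields at most $1+\log_2n$ trees, and $Z$ is obtained by identifying their roots. Claim i) follows from Lemma~\ref{lem:base}.i and monotonicity. For ii), cut each of the trees separately, using Lemma~\ref{lem:base}.ii.
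\end{proof}

\subsection{Trees which contain every bus}
\begin{theorem}[Radial cover]\label{thm:cover}
One can construct $J\le1+\log_2n$ rooted trees $T_1,\dots,T_J$, each with leaf set $\V$, and a partition of $\V$ into \emph{home sets} $\V_1,\dots,\V_J$, such that for all $j$ and all disjoint $A,B\subseteq\V$,
\begin{align}
c(A,B)&\le16\,t_j(A,B)\quad\text{if }A\subseteq\V_j,\label{eq:R1}\\
t_j(A,B)&\lesssim c(A,B).\label{eq:R2}
\end{align}
The trees have depth $O(\Lambda)$, and their weights lie between $n^{-O(1)}\min g$ and $n^{O(1)}\max g$.
\end{theorem}
In particular, by (F1), the sum $\sum_jt_j(A\cap\V_j,B)$ equals $c(A,B)$ up to a factor $\Lambda^{O(1)}$, for all disjoint $A$ and $B$.

\begin{proof}
Let $X$ be the set of buses which have no home yet. Apply Lemma~\ref{lem:base} with $\pi=n$ on $X$ and $\pi=1$ elsewhere. We get a tree $T^0$ of depth $D$ on a set $U$ which contains at least half of $X$. We extend it to a tree which satisfies \eqref{eq:R2}, and \eqref{eq:R1} for all $A\subseteq U$. Taking $X\cap U$ as its home set and repeating then proves the theorem.

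\emph{Step 1: construction.} For a vertex $v$ of $T^0$, let $h^v_i=\nu_i(U_v)$, with $\nu_i$ as in (F3). Then $\En(h^v)=c(U_v,U\setminus U_v)\le w_v$ for every edge $v$, and the vectors $h^v$ of one level add up to $\one$. We give each bus $i$ an \emph{anchor} $a(i)$ in $T^0$ such that
\begin{equation}\label{eq:anchor}
\begin{aligned}
h_i^v&\ge1/2&&\text{if $v$ is $a(i)$ or an ancestor of it,}\\
h_i^v&\le3/4&&\text{for every other vertex $v$.}
\end{aligned}
\end{equation}
A bus in $U$ is its own anchor. For the others, number the vertices of each level in binary. For each digit, one use of (A1) gives the sum of the $h^v$ whose digit is one. If $h_i^v>3/4$, rounding these sums at bus $i$ spells out the number of $v$. So each bus has at most one candidate per level. Estimate its value with random signs as before, and approve it if the estimate is at least $2/3$. Every vertex with $h_i^v>3/4$ is then approved, and every approved vertex has $h_i^v>1/2$. The deepest approved vertex satisfies \eqref{eq:anchor}.

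If $U\neq\V$, let $Z$ be given by Lemma~\ref{lem:ground}. For each $v$, take a copy $Z^v$ of the union of the paths in $Z$ from $o$ to the buses $i\in U^c$ with $a(i)=v$, and identify its root with $v$. The resulting tree contains each bus once and has $O(n\Lambda)$ vertices.

\emph{Step 2: proof of \eqref{eq:R1}.} Let $A\subseteq U$. Let a minimum cut between $A$ and $B$ consist of edges $X_0$ in $T^0$ and edges $X_1$ in the copies. Let $B_1$ be the set of buses of $B$ below an edge of $X_1$. By (F1) and Lemma~\ref{lem:ground}.i, $c(A,B_1)\le c(U,B_1)\le w(X_1)$.

If $k\in A$ and $i\in B\setminus B_1$, then some edge $v\in X_0$ lies between $k$ and $a(i)$. Since $h_k^v$ is one or zero according to whether $k\in U_v$, \eqref{eq:anchor} gives $|h_k^v-h_i^v|\ge1/4$. By (F2), $c(A,B\setminus B_1)\le16w(X_0)$. Adding the two bounds gives \eqref{eq:R1}.

\emph{Step 3: a cut in $T^0$.} To prove \eqref{eq:R2}, let $f$ be the potential of arbitrary $(A,B)$, and $Q=\En(f)$. Put
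\[
A_0=U\cap\{f\ge\tfrac23\},\qquad B_0=U\cap\{f\le\tfrac13\}.
\]
Then $c(A_0,B_0)\le9Q$. By Lemma~\ref{lem:base}.ii, we can color the vertices of $T^0$ so that $A_0$ is red, $B_0$ is blue, and the set $X_0$ of edges between the colors has $w(X_0)\lesssim Q$. Let $M$ consist of the buses of $A$ with a blue anchor and the buses of $B$ with a red anchor. Note that $M\subseteq U^c$. We claim that
\begin{equation}\label{eq:M}
c(M,U)\lesssim Q.
\end{equation}

Let $M_1=\{i\in M:|f_i-\hat f_i|\ge1/6\}$. Since $f-\hat f$ vanishes on $U$, (F2) and (F3) give $c(M_1,U)\le36Q$.

Let $i\in M\setminus M_1$. By symmetry we may take $i\in B$. Then $\hat f_i<1/6$, and so $\nu_i(B_0)\ge1/2$. Each bus of $B_0$ is separated from $a(i)$ by an edge $v\in X_0$. By \eqref{eq:anchor}, the side of this edge which does not contain $a(i)$ has $\nu_i$-measure $s\le3/4$. Hence $s\le4s(1-s)=4h_i^v(1-h_i^v)$. It follows that the vector
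\[
q_k=\textstyle\sum_{v\in X_0}h_k^v(1-h_k^v),\qquad k\in\V,
\]
is at least $1/8$ on $M\setminus M_1$. It vanishes on $U$. As $Lh^v=0$ on $U^c$, we have for $k\in U^c$
\[
(Lq)_k=\textstyle\sum_{v\in X_0}\sum_lg_{kl}(h_k^v-h_l^v)^2\ge0,
\]
and these numbers add up to at most $2w(X_0)$. Thus $q'=\min\{q,1/8\}$ satisfies $\En(q')\le {q'}\T Lq\le w(X_0)/4$. By (F2), $c(M\setminus M_1,U)\le16w(X_0)$. This proves \eqref{eq:M}.

\emph{Step 4: cuts in the copies.} Let $M^v=\{i\in M:a(i)=v\}$. Let $e$ and $e^v$ be the potentials of $(M,U)$ and $(M^v,U)$. By \eqref{eq:anchor} and the maximum principle, $e^v\le2h^v$. Therefore
\begin{equation}\label{eq:overlap}
\textstyle\sum_ve^v\le2(D+1)\one .
\end{equation}
The vector $Le^v$ is supported on $M^v\cup U$, where $e=e^v$. Hence
\[
\En(e^v)=e\T Le^v=\textstyle\sum_{i\in M}(Le)_i\,e_i^v .
\]
The numbers $(Le)_i$, $i\in M$, are nonnegative and add up to $c(M,U)$. By \eqref{eq:M} and \eqref{eq:overlap}, $\sum_v\En(e^v)\lesssim Q$.

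Put $\psi^v_i=e_i^v(1-f_i)$ if $v$ is red, and $\psi^v_i=e_i^vf_i$ if $v$ is blue. Then $\psi^v=1$ on $M^v$. It vanishes on $U$, and on the other buses of $A\cup B$ with anchor $v$. Moreover,
\[
(\psi_k^v-\psi_l^v)^2\le2(e_k^v-e_l^v)^2+2e_l^v(f_k-f_l)^2,
\]
so \eqref{eq:overlap} gives $\sum_v\En(\psi^v)\lesssim Q$. By Lemma~\ref{lem:ground}.ii, a cut in $Z^v$ of weight $\lesssim\En(\psi^v)$ separates $M^v$ from $v$ and from the other buses of $A\cup B$ in $Z^v$. Together with $X_0$, these cuts separate $A$ from $B$. This proves \eqref{eq:R2}.

Finally, to make the buses of $U$ leaves again, replace each by a plain vertex and attach the bus to it by an edge of weight $b$. This changes $t$ into a number between $\min\{t,b\}$ and $t$. Since $c\le b$, both inequalities survive. The range of the weights can be read off from the proof of Lemma~\ref{lem:base}.
\end{proof}

\subsection{From sets to voltage profiles}
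A comparison of all effective conductances implies a comparison of energies.

\begin{lemma}\label{lem:compare}
Let the connected networks $\Gamma$ and $\Gamma'$ share a nonempty set of nodes $K$, and let $c_\Gamma(A,B)\lesssim c_{\Gamma'}(A,B)$ for all disjoint $A,B\subseteq K$. Then for every vector $F$ on $\Gamma'$, the harmonic extension $f$ of $F|_K$ in $\Gamma$ satisfies $\En_\Gamma(f)\lesssim\En_{\Gamma'}(F)$.
\end{lemma}
\begin{proof}
Let $\hat g$ be the conductances of the Kron reduction of $\Gamma$ onto $K$, so that $\En_\Gamma(f)=\sum\hat g_{ij}(F_i-F_j)^2$. Let $\delta$ be the largest difference of $F$ on $K$. Since $\sum\hat g_{ij}\le b$ and $\En_\Gamma(f)\ge\delta^2/R$, the pairs with $|F_i-F_j|\le\delta/\sqrt{2bR}$ contribute at most half of the sum.

The other pairs fall into $O(\Lambda)$ ranges $s\le|F_i-F_j|<2s$. Fix one, and divide $K$ into eight classes according to $\lfloor2F_i/s\rfloor$ modulo $8$. A pair in the range joins two distinct classes $A,B$ which are not cyclically adjacent. The values of $F$ on such classes differ by at least $s/2$. So the lines of the reduction between $A$ and $B$ have total conductance at most
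\[
c_\Gamma(A,B)\lesssim c_{\Gamma'}(A,B)\le4s^{-2}\En_{\Gamma'}(F).
\]
Each range therefore contributes $\lesssim\En_{\Gamma'}(F)$.
\end{proof}

If $\Gamma$ is disconnected, we cover each component separately, an isolated bus being its own tree. Then $T_j$ denotes the forest of the $j$-th trees, where a tree is repeated with an empty home set if needed. Lemma~\ref{lem:compare} is applied one component at a time.

\section{Microgrids on a Fixed Network}\label{sec:fixed}
\subsection{Unfolded power grids}
Let $\Gamma$ be a network on $\V$ with a radial cover. Let $G$ be a grid whose network consists of $\Gamma$ and possibly some \emph{new} buses and lines, which are needed only in Section~\ref{sec:dyn}. Let $K\subseteq\V$ be the set of old buses at which a new line ends.

\begin{defn}
The \emph{unfolding} $H$ of $G$ is the following grid. Take the disjoint union of $T_1,\dots,T_J$, with the weights as conductances. Identify the $J$ copies of each bus in $K$, and add the new buses and lines. Every copy of a bus $i$ receives the source conductance $d_i$. Only the copy in its home tree, its \emph{home copy}, receives the demand $p_i$. A new bus is its own home copy. The remaining vertices have no source and no demand.
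\end{defn}

\begin{theorem}\label{thm:unfold}
For all $d,p\ge0$ and all choices of new buses and lines, $\rho(G)\lesssim\rho(H)\lesssim\rho(G)$.
\end{theorem}
\begin{proof}
Let $f$ be a vector on $G$. By \eqref{eq:tree}, \eqref{eq:R2} and Lemma~\ref{lem:compare}, $f|_\V$ extends to each $T_j$ with energy $\lesssim\En_\Gamma(f)$. This gives a vector $F$ on $H$ with $F\T Y_HF\lesssim f\T Y_Gf$ and $\sum pF^2=\sum pf^2$. Hence $\rho(G)\lesssim\rho(H)$.

For the converse, let $A$ be a set of buses of $G$, and let $Q$ be the capacity in $H$ of the set of their home copies. By Lemma~\ref{lem:stress} it suffices to show $\capa_G(A)\lesssim Q$, since then $\sigma(H)\lesssim\sigma(G)$. Let $F$, with values in $[0,1]$, attain $Q$.

By (F1), \eqref{eq:R1} and \eqref{eq:tree}, all disjoint $A',B'\subseteq\V$ satisfy
\begin{equation}\label{eq:sum}
c_\Gamma(A',B')\lesssim\textstyle\sum_jc_{T_j}(A'\cap\V_j,B').
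\end{equation}
In particular $c_\Gamma(A',B')\lesssim Q$ whenever the values of $F$ at the home copies of $A'$ exceed its values at all copies of $B'$ by at least $1/12$. Let $B$ be the set of old buses at all of whose copies $F\le1/4$. We conclude that the potentials in $\Gamma$
\begin{align*}
f^1&\ \text{of}\ \big(A\cap\V,\ B\cup\{i\in K:F_i\le\tfrac23\}\big),\\
f^2&\ \text{of}\ \big(\{i\in K:F_i\ge\tfrac13\},\ B\big)
\end{align*}
have energy $\lesssim Q$.

Let $\phi(x)=\min\{1,(3x-1)^+\}$. Let $f^0$ be the harmonic extension of $\phi(F)|_K$ in $\Gamma$, taken to be zero on components which miss $K$. For $A',B'\subseteq K$, the right-hand side of \eqref{eq:sum} is at most the effective conductance of $(A',B')$ in the trees glued along $K$. Lemma~\ref{lem:compare} thus gives $\En_\Gamma(f^0)\lesssim Q$.

Define $f=\phi(F)$ on the new buses, and
\[
f=\max\{f^1,\min\{f^0,f^2\}\}\quad\text{on }\V .
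\]
Then $f=1$ on $A$ and $f=0$ on $B$. On $K$ we have $f=\phi(F)$, because there $f^2=1$ wherever $f^0>0$, and $f^1=0$ wherever $f^0<1$.

It remains to bound $f\T Y_Gf$. The old lines contribute $\lesssim Q$, by (F1). The new lines and the sources at new buses contribute at most $9Q$. The sources at old buses contribute at most $d(\V\setminus B)\le16Q$. Hence $\capa_G(A)\lesssim Q$.
\end{proof}

\subsection{Balances}
The \emph{core} of $H$ consists of the new buses and lines, together with the paths from the buses of $K$ to the roots in all trees. Every vertex outside the core lies in a rooted tree which either hangs from one core vertex or is a component of $H$. We set $w_v=0$ at a root. Working upwards, define the \emph{balance}
\begin{equation}\label{eq:balance}
y_v=p_v-d_v+\textstyle\sum_u\max\{-w_u,y_u\},
\end{equation}
where $u$ ranges over the children of $v$ outside the core. It is the net amount which $v$ has to import, when no child can export more than the weight of its edge.

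\begin{defn}
$H$ is \emph{balanced} if $y_v\le w_v$ at every vertex outside the core. The \emph{reduced grid} $H'$ is the core with demands $p'=y^+$ and source conductances $d'=y^-$.
\end{defn}

\begin{lemma}\label{lem:balance}
If $\rho(H)\le1$, then $H$ is balanced and $\rho(H')\le1$. If $H$ is balanced, then $\rho(H)\lesssim1+\rho(H')$.
\end{lemma}
\begin{proof}
Delete the edges of the core, and call the remaining components \emph{branches}. Each branch contains at most one core vertex, at its top. By induction on \eqref{eq:balance},
\begin{equation}\label{eq:max}
y_v=\max_X\{p(X)-d(X)-w(\partial X)\},
\end{equation}
where $X$ ranges over the connected subsets of the branch with top vertex $v$, and $\partial X$ is the set of branch edges which leave $X$ downwards. Let $X_v$ be a maximizer.

Suppose that $[p]\preceq Y_H$. Testing with $\one_{X_v}$ gives $y_v\le w_v$ outside the core. Extend a vector $F$ on the core by the value $F_v$ on $X_v$, for each core vertex $v$, and by zero elsewhere. Then
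\[
0\le F\T(Y_H-[p])F=\En_{\rm core}(F)-\textstyle\sum_{v\in\rm core}y_vF_v^2,
\]
which says that $\rho(H')\le1$.

Suppose that $H$ is balanced. Send a flow $\max\{-w_v,y_v\}$ down each branch edge $v$. Its magnitude is at most $w_v$. By \eqref{eq:balance}, the net inflow at every vertex is at least $(p+d')-(d+p')$, where $p'=d'=0$ outside the core. Hence the flow decomposes into paths, possibly of length zero, which take $d+p'$ from their initial vertices and deliver at least $p+d'$ to their final vertices.

Let $D\geq 1$ bound the depth, and let $F$ be any vector on $H$. A path from $u$ to $v$ has at most $2D$ edges. So $F_v^2$ is at most $2F_u^2$ plus $4D$ times the sum of the squared increments of $F$ along the path. Summing over the paths gives, within each branch,
\[
\textstyle\sum(p+d')F^2\le2\sum(d+p')F^2+4D\,\En_{\rm branch}(F).
\]
Put $Q=F\T Y_HF$. A branch with $d'\ne0$ has $p'=0$. Summing over these branches yields $\En_{\rm core}(F)+\sum d'F^2\le4DQ$, and so $\sum p'F^2\le4D\rho(H')Q$. Summing over all branches now gives $\sum pF^2\le4D(1+2\rho(H'))Q$.
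\end{proof}

Let $\gamma=\Lambda^{O(1)}$ be such that $\rho(H)\le\gamma\rho(G)$ in Theorem~\ref{thm:unfold}. \emph{From now on the demands in an unfolding are divided by $\gamma$.} Theorem~\ref{thm:unfold} and Lemma~\ref{lem:balance} then give
\begin{equation}\label{eq:step}
\begin{aligned}
\rho(G)\le1\ &\Rightarrow\ H\text{ is balanced and }\rho(H')\le1,\\
H\text{ is balanced}\ &\Rightarrow\ \rho(G)\lesssim1+\rho(H').
\end{aligned}
\end{equation}

\subsection{A test for all placements of sources and loads}
\begin{theorem}\label{thm:fixed}
Let a network have $n\geq2$ buses and $m$ lines. After a preprocessing step of $\lesssim n+m$ operations, which succeeds with probability at least $1-2^{-\Lambda}$, one has a deterministic test with the following properties. It is $\kappa$-conservative with $\kappa\lesssim(E_+/E_-)^2$, simultaneously for all $d,p\ge0$ and all source voltages in $[E_-,E_+]$. When the source or the demand at one bus changes, its answer is updated in $O(\Lambda\log n)$ operations.
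\end{theorem}
\begin{proof}
Compute a radial cover. There are no new buses or lines, so the core is empty. By \eqref{eq:step}, being balanced is a stress test with gap $\Lambda^{O(1)}$, and Corollary~\ref{cor:gap} applies. A change at one bus alters one term of \eqref{eq:balance} at each vertex of $J$ paths to a root. We update these terms, together with the number of vertices at which $y_v>w_v$.
\end{proof}

\section{Microgrids on a Growing Network}\label{sec:dyn}
\subsection{Changes and trials}
We start from the empty grid. A \emph{change} is one of the following:
\begin{enumerate}
\item[a)] adding an isolated bus without source or demand;
\item[b)] adding a line between two existing buses;
\item[c)] resetting $p_i$, $d_i$ and $E_i$ at one bus.
\end{enumerate}
Connecting a microgrid with $s$ buses and lines, tie lines included, takes $O(s)$ changes. Its ties may end anywhere in the grid, and it need not be able to operate as an island. Since a microgrid may be refused, we also allow a \emph{trial}: a list of at most $N$ changes whose outcome is tested, but which is not carried out.

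The core grows only when buses or lines are added, and it grows by changes of the same three types. The construction of Section~\ref{sec:fixed} can therefore be applied again to the reduced grid, which is much smaller and can be recomputed more often.

\subsection{Main Theorem: Plug-and-play solvability for any topology}
\begin{theorem}\label{thm:main}
Let $N\ge2$, $W\ge1$, $0<E_-\le E_+$ and an integer $1\le r\le\log_2N$ be given, and put $\ell=\log_2(2NW)$. Consider at most $N$ changes and at most $N$ trials, with line conductances in $[1/W,W]$, source voltages in $[E_-,E_+]$, and $d,p\ge0$. There is a randomized algorithm which accepts or rejects after each change and each trial, such that:
\begin{enumerate}
\item[i)] with probability at least $1-1/N$, all its answers are those of a $\kappa$-conservative test, where
\[
\kappa=\ell^{O(r)}(E_+/E_-)^2;
\]
\item[ii)] a change takes $N^{1/r}\ell^{O(r)}$ operations, amortized;
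\item[iii)] a trial of $s$ changes takes $s\,\ell^{O(r)}$ operations.
\end{enumerate}
The changes and trials may depend on earlier answers.
\end{theorem}

Suppose that $W\le N^{O(1)}$ and $E_+/E_-=O(1)$. For $r=\lceil\sqrt{\log_2N}\,\rceil$, the conservativeness and the amortized work are both $N^{o(1)}$. For fixed $r$, the conservativeness and the work per change in a trial are polylogarithmic.

\begin{proof}
By Corollary~\ref{cor:gap} it suffices to give a stress test with gap $\ell^{O(r)}$. We take $\Lambda$ to be a sufficiently large constant times $\ell^3$, and check at the end that this is admissible. Put $\tau=\lceil N^{1/r}\rceil$.

\emph{The algorithm.} We maintain grids $G_0,\dots,G_r$, where $G_0$ is the actual grid. For $l<r$ we store a radial cover of the network which $G_l$ had when level $l$ was last reset. Buses and lines added since then count as new. Let $H_l$ be the corresponding unfolding of $G_l$, and let $G_{l+1}=H_l'$.

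A change of $G_l$ causes at most $\omega=\Lambda^{O(1)}$ changes of $G_{l+1}$, which are found in at most $\omega$ operations. Indeed, a new bus is passed on. A change of type c) alters the balances on at most $J$ paths, each of which ends at the first core vertex or at a root. A new line moves at most $2J$ paths into the core. Their vertices and edges are added to $G_{l+1}$, and their terms in \eqref{eq:balance} are removed from the balances of their parents. Since buses are leaves, all copies of a bus enter the core at the same time, as one vertex. So no vertices of $G_{l+1}$ are ever merged, and no lines are removed.

After the $k$-th change has been passed through all levels, let $l$ be the smallest index for which $\tau^{r-1-l}$ divides $k$. Then $l\le r-1$. We compute a new radial cover of the whole network of $G_l$, and its balances. This empties the core, so that $G_{l+1},\dots,G_r$ become empty. All levels from $l$ onwards are thereby reset. We accept if $H_0,\dots,H_{r-1}$ are all balanced.

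In a trial, we pass the $s$ changes through all levels without any reset. We then compute a radial cover of $G_r$ and its unfolding $H_r$, which has an empty core. We accept if $H_0,\dots,H_r$ are all balanced, and undo all modifications.

\emph{Correctness.} If $\rho(G_0)\le1$, then the first line of \eqref{eq:step} shows, level by level, that we accept. If we accept, then the second line gives $\rho(G_l)\lesssim1+\rho(H_l')$ at each level. The last reduced grid is empty, so $\rho(G_0)\le\Lambda^{O(r)}$.

At most $2N$ covers are computed, each with fresh randomness. They are all valid with probability at least $1-2N2^{-\Lambda}\ge1-1/N$. A valid cover works for all later changes, so it does not matter how these are chosen.

\emph{Work.} For $l\ge1$, the grid $G_l$ is emptied at least once every $\tau^{r-l}$ changes. Hence it has at most $\omega^l\tau^{r-l}$ buses and lines, and this also holds for $l=0$. Among the first $k$ changes, a cover is computed at level $l$ at most $k/\tau^{r-1-l}$ times. By Theorem~\ref{thm:cover} this costs $\lesssim k\tau\omega^l$ operations in total. Passing on the changes costs $O(kr\omega^r)$. Since $\tau\le2N^{1/r}$, this proves ii). Before a trial $G_r$ is empty, so during the trial it has size at most $s\omega^r$. This proves iii).

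\emph{The choice of $\Lambda$.} Since $\tau^r\le N^2$, each grid has size at most $2\omega^rN^2$, whose logarithm is $O(\log N\log\Lambda)$. From one level to the next, the range of the line conductances widens by at most a fixed power of this size. So all line conductances and resistances have logarithm $O(\log W+\log^2N\log\Lambda)$, which is at most $\Lambda$.
\end{proof}

\subsection{Example of conservativeness}
\begin{example}\label{ex}
Consider a feeder of buses $1,\dots,n$ with unit lines, which is fed at bus $1$ through a unit conductance by a source of one volt. Then $(Y\inv)_{ij}=\min\{i,j\}$. A single load at bus $i$ is feasible up to $p_i=1/(4i)$.

Regard each bus as a microgrid, connected in the natural order, and let $Y=CDC\T$ be the Cholesky decomposition. The condition of \cite{source} is
\[
D\inv C\inv[C\T\one]\inv p<\tfrac14C\T\one .
\]
For $i<n$ we have $D_{ii}=(i+1)/i$ and $(C\T\one)_i=1/(i+1)$. Row $i$ therefore requires $p_i<1/(4i(i+1))$. At $i=n-1$ this loses a factor $n$, while Theorem~\ref{thm:fixed} loses a power of $\log n$.

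Some logarithmic loss is unavoidable for a test of our kind. By \eqref{eq:max}, for given sources the test of Theorem~\ref{thm:fixed} consists of upper bounds on sums $p(A)$. Consider any $\kappa$-conservative test of this form, and let
\[
p_i=\frac1{4i(i+1)}\quad(i<n),\qquad p_n=\frac1{4n}.
\]
Every set $A$ has $p(A)\le1/(4\min A)$, which is a feasible demand for the bus $\min A$ alone. So the test accepts $p/\kappa$. On the other hand $(Y\inv p)_n=\frac14\sum_{i\le n}1/i$. Lemma~\ref{lem:stress} then gives $\kappa\ge\frac14\ln n$.
\end{example}

\section{Conclusion and Open Problems}\label{sec:concl}
We have shown that the feasibility of a growing DC grid of arbitrary topology can be certified with subpolynomial conservativeness, at a cost per microgrid which is almost proportional to its own size. This holds for nonnegative demands, polynomially bounded line parameters and source voltages in a fixed positive interval. No shunts are reserved and no prospective lines are declared. On a fixed network, one family of trees serves every placement of sources and loads, with polylogarithmic loss.

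Three questions remain. The first is whether lines can also be removed, as happens when a microgrid with several ties leaves. The second is whether conservativeness and amortized work can both be polylogarithmic on a growing network. The third is the correct power of the logarithm in Theorem~\ref{thm:fixed}, for which Example~\ref{ex} gives the lower bound one.

\end{document}
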